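# The Arithmetic of Timestamps in Diachronic Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Diachronic embeddings describe the entities of a temporal knowledge graph by sinusoidal functions of time. Goel, Kazemi, Brubaker and Poupart showed that the resulting model, DE-SimplE, is fully expressive. Their dimension bound, like later bounds for other temporal models, is stated in terms of the number of timestamps. We ask how the required dimension depends on *which numbers* the timestamps are, and answer this for every finite set $\mathcal T$ of reals. Let $\kappa(\mathcal T)$ be the largest ratio between the size of a subset of $\mathcal T$ and the size of its largest dissociated subset. With $R$ relations and $V\ge\max(R,|\mathcal T|)$ entities, the least fully expressive dimension is $\Theta(\kappa(\mathcal T)VR)$, with absolute constants. Hence time costs only a constant factor over a static graph exactly when the timestamps come from a Sidon set in the sense of harmonic analysis. We also show that the year–month–day encoding used in the original experiments is not fully expressive, in any dimension, on the dates of ICEWS05-15.

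## 1 Introduction

A temporal knowledge graph (KG) is a set of tuples $(v,r,u,t)$, each saying that relation $r$ holds from a head entity $v$ to a tail entity $u$ at time $t$. An embedding model scores such tuples, and it is *fully expressive* if its scores can separate the true tuples from the false ones in every possible world.

Many temporal models store one vector per timestamp, so a timestamp is only a label. The diachronic embedding of Goel et al. [10] instead feeds $t$ into features $a\sin(wt+b)$, and each entity has its own frequencies $w$. Someone must therefore choose a *clock*, that is, a way of writing the moments as real numbers. The $j$-th day could be called $j$, or $2^j$, or the second at which its events were logged.

In this paper, we determine the effect of this choice on the dimension needed for full expressiveness. Up to an absolute constant, the clock enters through one combinatorial quantity, which measures how often sets of timestamps have equal sums. The effect can be large. Over $T$ days, writing $j^{1.01}$ in place of $j$ lowers the dimension by a factor of order $T^{0.99}$. Adding $p$ random bits to each timestamp makes it proportional to $1+T/(p+\log T)$. No clock gives such savings for ReLU features.

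To our knowledge, the dependence of an embedding's dimension on the clock has not been characterized before.

## 2 Background and Notation

**Notation:** There are $V$ entities and $R$ relations. The clock is a set $\mathcal T\subset\mathbb R$ of size $T$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\lesssim,\gtrsim,\asymp$ hide such constants. Unmarked vector norms are Euclidean and unmarked logarithms are natural. We write $\|X\|_*$ for the sum of the singular values of a matrix, and $\|\xi\|_{\psi_2}=\inf\{s>0:\mathbb Ee^{\xi^2/s^2}\le2\}$ for a real random variable.

**DE-SimplE:** Each entity $v$ has two vectors $\overrightarrow z_v^{\,t},\overleftarrow z_v^{\,t}\in\mathbb R^d$. Their first $k$ coordinates are *temporal*: each has the form $a\sin(wt+b)$ with its own real parameters. The other coordinates are constant in $t$. Each relation has two constant vectors $\overrightarrow z_r,\overleftarrow z_r\in\mathbb R^d$. With $\langle x,y,z\rangle=\sum_nx[n]y[n]z[n]$, the score is
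$$\phi(v,r,u,t)=\tfrac12\big(\langle\overrightarrow z_v^{\,t},\overrightarrow z_r,\overleftarrow z_u^{\,t}\rangle+\langle\overrightarrow z_u^{\,t},\overleftarrow z_r,\overleftarrow z_v^{\,t}\rangle\big).$$

**Expressiveness:** A *world* declares each tuple true or false. A choice of parameters *represents* the world if true tuples score above zero and false tuples below zero. It *ranks* the world if, for each $(v,r,t)$, all true tails score strictly above all false tails. Let $d^*(\mathcal T)$ be the least $d$ at which every world on $V$ entities, $R$ relations and the clock $\mathcal T$ can be represented.

**Dissociated Sets:** Put $\hat t=(t,1)\in\mathbb R^2$. We call $B\subset\mathbb R$ *dissociated* if $\sum_{t\in B}\varepsilon_t\hat t\ne0$ for every nonzero $\varepsilon\in\{0,\pm1\}^B$. Equivalently, distinct subsets of $B$ of equal size have distinct sums. The second coordinate makes the notion independent of the origin of time. Let $\delta(A)$ be the size of a largest dissociated subset of $A$.

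## 3 Existing Results

We state here the outside results on which our proofs rely. Earlier work on expressivity is discussed in Section 6.

**Sidon Sets [18]:** The *Sidon constant* $S(\mathcal S)$ of $\mathcal S\subset\mathbb R$ is the least $S$ such that $\sum|a_t|\le S\sup_w|\sum a_te^{iwt}|$ for all finitely supported $a\in\mathbb C^{\mathcal S}$. The set is *Sidon* if this constant is finite. Pisier's theorem, applied to $\{\hat t:t\in\mathcal S\}$, says that $\mathcal S$ is Sidon if and only if $|A|/\delta(A)$ is bounded over finite nonempty $A\subset\mathcal S$.

**Subgaussian Coupling [23, Corollary 1.2]:** Let $X$ be a centered random vector in $\mathbb R^n$ with $\|\langle a,X\rangle\|_{\psi_2}\le K\|a\|$ for all $a$. Then $X$ can be coupled with a standard Gaussian vector $g$ so that $\mathbb E[g\mid X]=cX/K$, for a fixed absolute constant $c$. This is van Handel's strengthening of Talagrand's comparison theorem.

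**Stable Lattices [11, 14, 20]:** A lattice is *stable* if it has determinant $1$ and all its sublattices have determinant at least $1$. We use three facts.

- Every lattice has a filtration $0=L_0\subset\dots\subset L_h=L$ by primitive sublattices such that the projection of $L_i$ orthogonally to $L_{i-1}$ is $\alpha_i$ times a stable lattice, with $\alpha_1<\dots<\alpha_h$.
- Any two sublattices satisfy $\det(M+M')\det(M\cap M')\le\det M\det M'$, where $\det\{0\}=1$.
- A stable lattice of rank $n$ has covering radius at most $C\sqrt n$. Regev and Stephens-Davidowitz [20, Section 6] deduced this from the slicing conjecture, which Klartag and Lehec [14] have since proved.

**Bernstein–Kushnirenko [4]:** A system of $n$ Laurent polynomials in $n$ variables, with exponents in a lattice polytope $Q$, has at most $n!\operatorname{vol}Q$ isolated zeros in $(\mathbb C\setminus\{0\})^n$.

**Blaschke–Santaló:** A symmetric convex body $Q\subset\mathbb R^n$ and its polar satisfy $\operatorname{vol}Q\cdot\operatorname{vol}Q^\circ\le\omega_n^2\le(2\pi)^n/n!$, where $\omega_n$ is the volume of the unit ball.

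## 4 The Redundancy of a Clock

A coincidence such as $t_1+t_2=t_3+t_4$ imposes the same relation on the phases $wt+b$, whatever $w$ and $b$ are. The following quantity measures the most constrained part of a clock.

**Definition 1.** The *redundancy* of $\mathcal T$ is
$$\kappa(\mathcal T)=\max_{\emptyset\ne A\subset\mathcal T}\frac{|A|}{\delta(A)}.$$

If $B$ is a maximal dissociated subset of $A$, its $\{0,\pm1\}$-combinations include $0$ and every $\hat t$ with $t\in A$. Thus $\delta(A)\ge\log_3(|A|+1)$, and by concavity
$$1\le\kappa(\mathcal T)\le T/\log_3(T+1).\tag{1}$$

### 4.1 Expressivity

Our main result is that redundancy determines the dimension. All proofs are in Appendix A.

**Theorem 1 (Expressivity).** *For every clock with $T\ge2$ and all $V\ge\max(R,T)$,*
$$d^*(\mathcal T)\asymp\kappa(\mathcal T)\,VR.$$

The three datasets of [10] all satisfy $V\ge\max(R,T)$. The two halves of the theorem hold more generally.

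**Theorem 2 (Upper bound).** *For all $V$, $R$ and $\mathcal T$, we have $d^*(\mathcal T)\lesssim\kappa(\mathcal T)R\max(V,T)$.*

The construction adds features one at a time. The tails take random sinusoids with Gaussian amplitudes, and each head answers with a sinusoid correlated with those amplitudes. A correlation of order $\kappa^{-1/2}$ is available at all timestamps at once. A potential function turns this small advantage into exact signs without losing a logarithm.

**Theorem 3 (Lower bound).** *Let $V\ge2$. Suppose DE-SimplE with $k$ temporal coordinates and any number of static ones can rank every world. Then for every $A\subset\mathcal T$ with $|A|\ge2$,*
$$k\gtrsim\frac{V^2R\,|A|}{V\delta(A)+R}.$$

Intuitively, a frequency is worth only $O(\delta(A))$ bits on $A$, although it is an unrestricted real number. To prove this, we show that $A$ is the image of vectors of bounded length in a lattice of rank $O(\delta(A))$ whose determinant is at least $e^{-O(\delta(A))}$. We then count sign patterns on the dual torus.

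### 4.2 When Time Is Free

Static SimplE is fully expressive in dimension $VR$ [13]. The next result identifies the infinite clocks that keep this order as the horizon grows.

**Proposition 1.** *For all $V$, $R$ and $\mathcal T$, we have $d^*(\mathcal T)\lesssim S(\mathcal T)^2R\,(V+\sqrt V\log T)$. For an infinite $\mathcal S\subset\mathbb R$, the following are equivalent.*

1. *$\mathcal S$ is a Sidon set.*
2. *$d^*(\mathcal T)/(VR)$ is bounded over all finite $\mathcal T\subset\mathcal S$, all $R$ and all $V\ge\log^2T$.*
3. *$d^*(\mathcal T)/(VR)$ is bounded over all finite $\mathcal T\subset\mathcal S$, all $R$ and all $V\ge\max(R,T)$.*

## 5 Examples & Consequences

### 5.1 Comparative Study

**Proposition 2.** *For $T\ge2$ and $V\ge\max(R,T)$, the clocks $\{t_1,\dots,t_T\}$ below have the stated dimensions.*

| Clock | $t_j$ | Order of $d^*/(VR)$ |
|---|---|---|
| Power | $j^{a/m}$, with $a,m$ coprime positive integers | $T^{1/m}/\log T$ |
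| $p$ bits of jitter | $j+2^{-p}U_j$ | $1+T/(p+\log T)$ |
| Doubling | $2^j$ | $1$ |

*In the first row the constants depend on $a$ and $m$. In the second, the $U_j$ are independent and uniform on $\{0,\dots,2^p-1\}$, and the estimate holds with probability at least $1-2/T^2$. No choice of the $U_j$ gives a smaller order.*

Equal spacing is the case $a=m=1$. In the first row, the order depends only on the denominator of the exponent, and not on how fast the clock grows.

### 5.2 Model Variants

**Activation Function:** Goel et al. also test a leaky ReLU in place of the sine. With that activation, no clock brings the dimension below the order $VRT/\log T$.

**Proposition 3.** *Let $T\ge2$ and $V\ge\max(R,2)$. With a ReLU or leaky ReLU activation, ranking every world requires $k\gtrsim VRT/\log T$ on every clock.*

**Calendar Dates:** In the experiments of [10], a date is a triple (year, month, day). Each temporal coordinate is a sum of three features, one per field. Their expressivity theorem concerns scalar timestamps, and it does not extend to this encoding. For a set $\mathcal T$ of dates, let $\mathcal P\subset\mathbb R^{\mathcal T}$ be the span of the functions that depend on at most two fields.

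**Proposition 4.** *With the calendar encoding, DE-SimplE is fully expressive in some dimension if and only if $\mathcal P=\mathbb R^{\mathcal T}$. If $\mathcal T$ contains all eight combinations of two years, two months and two days, and $V\ge2$, then some world cannot be ranked with any dimension or activation.*

In ICEWS14 and GDELT, the month and day determine the date, so the condition holds. On the 4017 dates of ICEWS05-15 it fails. There, fewer than a $2^{-1000}$ fraction of the possible histories of a single triple can be represented.

## 6 Related Work

**Static KG Embedding:** Kazemi and Poole [13] proved that SimplE is fully expressive. Badreddine et al. [3] give necessary dimensions for static models with a linear output layer. Lower bounds by counting sign patterns go back to Warren [24] and Alon, Frankl and Rödl [1]. Lemma 7 is a bound of this type, proved by the usual method of counting critical points.

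**Temporal KG Embedding:** The construction in [10] uses dimension $VRTL$ for a sufficiently large integer $L$. Shao et al. [22] prove full expressiveness for a Tucker model. Messner et al. [15] prove it for BoxTE in dimension $\min(VRT,V^2R)$, which is $VRT$ in the range of Theorem 1. These are upper bounds only, and they do not use the arithmetic of the timestamps.

**Sinusoidal Models:** By Kronecker's theorem, one sinusoid can approximate any function on a finite rationally independent set. The work closest in spirit to ours is that of Yarotsky [25], who contrasts this with the constraints that sums of sinusoids obey on arithmetic progressions. Theorem 1 is quantitative and covers all sets between these extremes, for a model in which many time series share their sinusoids.

**Harmonic Analysis and Discrepancy:** Several of our lemmas adapt known arguments. Lemmas 1 and 2 follow Bourgain [6], Pisier [18] and Rudin [21], and we include proofs to track the dependence on $\kappa$. Comparing a subgaussian system with Gaussians in order to study products of its elements is an idea of Bourgain and Lewko [7] and Pisier [19]. Lemma 3 is the truncation argument of Haagerup and Musat [12]. The soft maximum of Lemma 4 comes from online learning [2], and Pesenti and Vladu [17] used it to reprove Spencer's theorem. The counting of subset sums in Lemma 6 uses the Sauer–Shelah lemma [16].

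## 7 Conclusion

We determined, up to absolute constants, how the dimension at which DE-SimplE becomes fully expressive depends on the clock, and we identified the Sidon sets as the clocks on which time is free. The results concern the existence of real parameters. A good clock saves coordinates but not bits, since specifying a world takes $V^2RT$ bits, and we make no claim about training or generalization. The constants are not optimized. For general clocks with $V<\max(R,T)$, our bounds need not match, and we leave that range open.

## References

[1] N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.

[2] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[3] S. Badreddine, E. van Krieken, L. Serafini. On the theoretical limitations of embedding-based link prediction. *ICML*, 2026.

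[4] D. N. Bernstein. The number of roots of a system of equations. *Funct. Anal. Appl.* 9, 1975.

[5] A. S. Besicovitch. On the linear independence of fractional powers of integers. *J. London Math. Soc.* 15, 1940.

[6] J. Bourgain. Sidon sets and Riesz products. *Ann. Inst. Fourier* 35, 1985.

[7] J. Bourgain, M. Lewko. Sidonicity and variants of Kaczmarz's problem. *Ann. Inst. Fourier* 67, 2017.

[8] J. W. S. Cassels. *An Introduction to Diophantine Approximation*. Cambridge University Press, 1957.

[9] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* 14, 1965.

[10] R. Goel, S. M. Kazemi, M. Brubaker, P. Poupart. Diachronic embedding for temporal knowledge graph completion. arXiv:1907.03143, 2019.

[11] D. Grayson. Reduction theory using semistability. *Comment. Math. Helv.* 59, 1984.

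[12] U. Haagerup, M. Musat. On the best constants in noncommutative Khintchine-type inequalities. *J. Funct. Anal.* 250, 2007.

[13] S. M. Kazemi, D. Poole. SimplE embedding for link prediction in knowledge graphs. *NeurIPS*, 2018.

[14] B. Klartag, J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. arXiv:2412.15044, 2024.

[15] J. Messner, R. Abboud, İ. İ. Ceylan. Temporal knowledge graph completion using box embeddings. *AAAI*, 2022.

[16] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A* 13, 1972.

[17] L. Pesenti, A. Vladu. Discrepancy minimization via regularization. *SODA*, 2023.

[18] G. Pisier. Arithmetic characterizations of Sidon sets. *Bull. Amer. Math. Soc.* 8, 1983.

[19] G. Pisier. On uniformly bounded orthonormal Sidon systems. *Math. Res. Lett.* 24, 2017.

[20] O. Regev, N. Stephens-Davidowitz. A reverse Minkowski theorem. *Ann. of Math.* 199, 2024. arXiv:1611.05979.

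[21] W. Rudin. Trigonometric series with gaps. *J. Math. Mech.* 9, 1960.

[22] P. Shao et al. Tucker decomposition-based temporal knowledge graph completion. arXiv:2011.07751, 2020.

[23] R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.

[24] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.

[25] D. Yarotsky. Structure of universal formulas. arXiv:2311.03910, 2023.

## A Proofs of Theorems and Propositions

Throughout, $\kappa=\kappa(\mathcal T)$.

### A.1 Random Sinusoids

**Lemma 1.** *For any weights $\mu_t\ge0$, some dissociated $B\subset\mathcal T$ has $\mu(B)\gtrsim\mu(\mathcal T)/\kappa$.*

*Proof.* Let $K=\lceil\kappa\rceil$ and let $L$ be a large absolute integer. List $\mathcal T$ by decreasing weight and cut it into consecutive blocks $A_1,A_2,\dots$ with $|A_j|=KL^j$, the last possibly incomplete. In each complete block, choose a dissociated $B_j$ of size $L^j$. We will find $B_j'\subset B_j$ with $|B_j'|\ge L^j/16$ whose union $B'$ is dissociated. Then $\mu(A_{j+1})\le16KL\,\mu(B_j')$, so
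$$\mu(\mathcal T)\le KL\max_t\mu_t+16KL\,\mu(B').$$
Hence either $B'$ or a singleton proves the lemma.

Fix $j$, and write $|\varepsilon|$ for the size of the support of $\varepsilon$. Call $\varepsilon\in\{0,\pm1\}^{B_j}$ *bad* if
$$\sum_{t\in B_j}\varepsilon_t\hat t=\sum_{i\ne j}\sum_{t\in B_i}x_t\hat t$$
for integers $x_t$ satisfying $\sum_{t\in B_i}|x_t|\le L^{j-i}|\varepsilon|$ for all $i\ne j$. The zero vector is bad, and so is the sum of two bad vectors with disjoint supports.

Let $X_j$ be the set of possible right-hand sides when $|\varepsilon|$ is replaced by $L^j$. For positive integers $a,b$, the number of points of $\mathbb Z^a$ with $\ell_1$ norm at most $b$ is
$$\sum_h2^h\binom ah\binom bh\le\Big(4e\,\frac{\max(a,b)}{\min(a,b)}\Big)^{\min(a,b)}.$$
Take $a=L^i$ and $b=L^{2j-i}$; blocks with $i>2j$ contribute only zero. For large $L$ this gives
$$\log_2|X_j|\le2L^j\sum_{h\ge1}L^{-h}\log_2(4eL^{2h})\le L^j/32.$$

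For any $x$, the sum of $2^{-|\varepsilon|}$ over all $\varepsilon$ with $\sum\varepsilon_t\hat t=x$ is at most $1$. Indeed, it equals $2^{-|B_j|}$ times the number of pairs $E,E'\subset B_j$ with $\sum_E\hat t-\sum_{E'}\hat t=x$, and $E'$ determines $E$.

Keep each element of $B_j$ independently with probability $1/4$. The expected number of bad vectors supported on the kept set with $|\varepsilon|>L^j/16$ is at most $|X_j|2^{-L^j/16}<1/2$. With probability above $1/2$, at least $L^j/8$ elements are kept. So we can fix a kept set of at least this size that supports no such vector. Among the bad vectors it does support, take one with largest support and delete that support. The remainder $B_j'$ has size at least $L^j/16$, and by maximality it supports no nonzero bad vector.

Finally, suppose $\sum_{t\in B'}\varepsilon_t\hat t=0$ with $\varepsilon\in\{0,\pm1\}^{B'}$ nonzero. Let $\varepsilon^{(j)}$ be its restriction to $B_j'$, and choose $j$ maximizing $L^j|\varepsilon^{(j)}|$. Then $\varepsilon^{(j)}$ is nonzero and bad, a contradiction. ∎

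The vectors $\hat t$ generate a free abelian group $\Gamma$ of finite rank. Choose an integer $M$ so large that $M\Gamma$ contains no nonzero $\{0,\pm1\}$-combination of them. Let $G$ be the finite group of homomorphisms from $\Gamma$ to the $M$-th roots of unity, and write $\chi_t=\chi(\hat t)$ for $\chi\in G$.

Let $\overline G\subset\mathbb C^{\mathcal T}$ be the closure of $\{(e^{i(wt+b)})_t:w,b\in\mathbb R\}$. Kronecker's theorem [8], applied to a basis of $\Gamma$, shows that $(\chi_t)_t\in\overline G$ for every $\chi\in G$. For uniform $\chi\in G$ and $\varepsilon\in\{0,\pm1\}^{\mathcal T}$,
$$\mathbb E\prod_t\chi_t^{\varepsilon_t}=0\quad\text{whenever}\quad\sum_t\varepsilon_t\hat t\ne0.\tag{2}$$
In particular, the $\chi_t$ are centered and orthonormal.

**Lemma 2.** *For uniform $\chi\in G$ and all $a\in\mathbb C^{\mathcal T}$, we have $\|\operatorname{Re}\sum_ta_t\chi_t\|_{\psi_2}\lesssim\sqrt\kappa\,\|a\|$.*

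*Proof.* For $a_t\neq0$, convexity gives $e^{\operatorname{Re}(a_t\chi_t)}\le\cosh|a_t|+\operatorname{Re}(a_t\chi_t)\sinh|a_t|/|a_t|$. For dissociated $B$, multiplying these and using (2) gives
$$\mathbb E\exp\Big(\operatorname{Re}\sum_Ba_t\chi_t\Big)\le\prod_B\cosh|a_t|\le\exp\Big(\tfrac12\sum_B|a_t|^2\Big).$$
As $a$ is arbitrary, the sum over $B$ has $\psi_2$ norm at most $C(\sum_B|a_t|^2)^{1/2}$.

By Lemma 1 and the minimax theorem, there is a random dissociated $B$ with $\theta_t:=\Pr(t\in B)\gtrsim1/\kappa$ for every $t$. Write $a_t=\mathbb E_B[1_{t\in B}\,a_t/\theta_t]$. By the triangle inequality and Jensen's inequality, the norm in question is at most
$$C\,\mathbb E_B\Big(\sum_{t\in B}|a_t|^2/\theta_t^2\Big)^{1/2}\le C\Big(\sum_t|a_t|^2/\theta_t\Big)^{1/2}\lesssim\sqrt\kappa\,\|a\|.\qquad∎$$

Let $\mathcal B$ be the set of real $V\times T$ matrices whose rows and columns all have norm at most $1$. For a real $V\times T$ matrix $P$, define $\nu(P)=\max_{\ell\in\mathcal B}\sum_{u,t}P_{ut}\ell_{ut}$.

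**Lemma 3.** *Let $\eta_1,\dots,\eta_V$ be independent and uniform in $G$, let $\sigma_{ut}$ be fixed signs, and put $X_{ut}=P_{ut}\sigma_{ut}\eta_{ut}$. Then $\mathbb E\|X\|_*\ge\nu(P)/2$.*

*Proof.* Let $\ell$ attain $\nu(P)$ and put $Y_{ut}=\ell_{ut}\sigma_{ut}\eta_{ut}$. By independence and orthonormality,
$$\mathbb E\big((Y^*Y)^2\big)_{tt}=\Big(\sum_u\ell_{ut}^2\Big)^2+\sum_{t'\ne t}\sum_u\ell_{ut}^2\ell_{ut'}^2\le2,$$
$$\mathbb E\big((YY^*)^2\big)_{uu}=\Big(\sum_t\ell_{ut}^2\Big)^2+\sum_{u'\ne u}\sum_t\ell_{ut}^2\ell_{u't}^2\le2.$$
Obtain $Z$ from $Y$ by replacing each singular value $s$ with $(s-1)_+\le s^2/4$. Then $Y-Z$ is a contraction, $Z^*Z\preceq(Y^*Y)^2/16$, and $ZZ^*\preceq(YY^*)^2/16$. So each row and column of $Z$ has expected squared norm at most $1/8$. Therefore $\ell'_{ut}=\operatorname{Re}\mathbb E[Z_{ut}\sigma_{ut}\overline{\eta_{ut}}]$ satisfies $2\ell'\in\mathcal B$, and
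$$\mathbb E\|X\|_*\ge\operatorname{Re}\mathbb E\sum_{u,t}\overline{X_{ut}}(Y-Z)_{ut}=\sum_{u,t}P_{ut}(\ell_{ut}-\ell'_{ut})\ge\nu(P)/2.\qquad∎$$

### A.2 The Upper Bound

For $y\in\mathbb R^n$, define
$$\operatorname{smax}(y)=\max_p\Big(\langle p,y\rangle+2\sum_i\sqrt{p_i}\Big),$$
where $p$ ranges over probability vectors. This function is convex and nondecreasing, commutes with adding a constant, and lies between $\max y$ and $\max y+2\sqrt n$. The maximizer $p$ is unique and has positive entries, so smax is differentiable with gradient $p$.

**Lemma 4.** *If $p$ is the gradient at $y$, then for all $z$,*
$$\operatorname{smax}(y+z)\le\operatorname{smax}(y)+\langle p,z\rangle+8\sum_ip_i^{3/2}(z_i^2+z_i^4).$$

*Proof.* By optimality, $y_i+p_i^{-1/2}$ does not depend on $i$. If $p'$ is the maximizer at $y+z$, it follows that
$$\operatorname{smax}(y+z)-\operatorname{smax}(y)-\langle p,z\rangle=\sum_i\Big[(p_i'-p_i)z_i-\frac{(\sqrt{p_i'}-\sqrt{p_i})^2}{\sqrt{p_i}}\Big].$$
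With $a=\sqrt{p_i}$ and $h=\sqrt{p_i'}-a$, the $i$-th term is $(2ah+h^2)z_i-h^2/a$. If $a|z_i|\le1/2$, it is at most $2ahz_i-h^2/(2a)\le2a^3z_i^2$. Otherwise it is at most $|z_i|\le8a^3z_i^4$. ∎

**Theorem 2.** $d^*(\mathcal T)\lesssim\kappa R\max(V,T)$.

*Proof.* Put $n=\max(V,T)$. Give each relation its own block of coordinates, let $\overrightarrow z_r$ equal $2$ on that block and $0$ elsewhere, and set $\overleftarrow z_r=0$. It then suffices to represent one relation, with prescribed signs $\sigma_{vut}$, in $O(\kappa n)$ coordinates.

We build its score as a sum of terms
$$\alpha\operatorname{Re}(g_u\eta_{ut}\chi^v_t),\qquad g_u\in\mathbb C,\quad\eta_u,\chi^v\in G,\tag{3}$$
where $0<\alpha\le1$. Such a term takes two coordinates: $(\operatorname{Re}\chi_t^v,\operatorname{Im}\chi_t^v)$ for the head and $\alpha(\operatorname{Re}g_u\eta_{ut},-\operatorname{Im}g_u\eta_{ut})$ for the tail. On $\mathcal T$, each of these is a limit of sinusoids. This is enough, because the required inequalities are strict.

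Let $y_{vut}$ be $-\sigma_{vut}$ times the current score. We start at $y=0$ and must reach $\max y<0$.

*Step 1: the potential.* For a $V\times T$ matrix $x$, put
$$\Psi_1(x)=\operatorname{smax}_t\operatorname{smax}_ux_{ut},\qquad\Psi_2(x)=\operatorname{smax}_u\operatorname{smax}_tx_{ut},$$
$$\Psi(x)=\min_{x^1+x^2=x}\big(\Psi_1(x^1)+\Psi_2(x^2)\big).$$
The minimum exists: the objective is unchanged when a constant is added to $x^1$ and subtracted from $x^2$, and it is at least $\max x^1-\min x^1+\min x$. Let $\Phi(y)=\operatorname{smax}_v\Psi(y_v)$. Then $\max y\le\Phi(y)$ and $\Phi(0)\le10\sqrt n$. It suffices to show that, from any $y$, some term (3) lowers $\Phi$ by at least $c/(\kappa\sqrt n)$.

Fix a head $v$ and an optimal splitting $y_v=x^1+x^2$. By optimality, $\nabla\Psi_1(x^1)=\nabla\Psi_2(x^2)$. Call this matrix $P=P^v$. Its entries are positive and sum to $1$. Let $\pi_t$ be its column sums and $\rho_u$ its row sums. By the chain rule, the outer gradient in $\Psi_1$ is $\pi$, and the inner gradient in column $t$ is $(P_{ut}/\pi_t)_u$. Likewise, the gradients in $\Psi_2$ are $\rho$ and $(P_{ut}/\rho_u)_t$. The matrices with entries $n^{-1/2}$ and $\sqrt{P_{ut}/\max(\pi_t,\rho_u)}$ both lie in $\mathcal B$, so
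$$\nu(P)\ge n^{-1/2},\qquad\nu(P)\ge\sum_{u,t}\frac{P_{ut}^{3/2}}{\sqrt{\max(\pi_t,\rho_u)}}.\tag{4}$$

*Step 2: a random term.* Draw $\eta_1,\dots,\eta_V$ independently and uniformly from $G$, and an independent standard Gaussian $g\in\mathbb C^V=\mathbb R^{2V}$. These are shared by all heads.

Fix $v$ and condition on $\eta$. Put $X_{ut}=P_{ut}\sigma_{vut}\eta_{ut}$, and choose a contraction $W$ with $\sum X_{ut}\overline{W_{ut}}=\|X\|_*$. For uniform $\chi\in G$, the vector $\overline{W\chi}$ is centered, and by Lemma 2 its unit real linear functionals have $\psi_2$ norm at most $C\sqrt\kappa$. The subgaussian coupling therefore gives a joint law of $(\chi,g)$ with these marginals and
$$\mathbb E[g\mid\chi]=\beta\,\overline{W\chi},\qquad\beta=c/\sqrt\kappa.$$
(Take $\chi$ and $g$ conditionally independent given $W\chi$.) Draw $\chi^v$ from the conditional law of $\chi$ given the shared $g$.

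The term (3) changes $y_v$ by $z_{ut}=-\alpha\sigma_{vut}\operatorname{Re}(g_u\eta_{ut}\chi_t^v)$. Orthonormality gives $\mathbb E[g_u\chi_t^v\mid\eta]=\beta\overline{W_{ut}}$. So Lemma 3 yields
$$\mathbb E\langle P,z\rangle=-\alpha\beta\,\mathbb E\|X\|_*\le-\alpha\beta\,\nu(P)/2.\tag{5}$$

*Step 3: the higher-order terms.* For a random variable $m$ and a number $\tau\ge0$, call a random increment *$(m,\tau)$-controlled* if it is at most $m+Q$, where $Q\ge0$ and
$$\mathbb Em^{2j}+\mathbb EQ^j\le C_j\alpha^2\tau\quad\text{for all integers }j\ge1.$$
The constants $C_j$ depend only on $j$ and will be enlarged a bounded number of times. There are two composition rules.

(a) The sum of two controlled increments is $(m_1+m_2,\tau_1+\tau_2)$-controlled.

(b) If the inputs of a smax with gradient $p$ have $(m_i,\tau_i)$-controlled increments, then its increment is $(\sum p_im_i,\sum p_i\tau_i)$-controlled.

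Rule (a) is immediate. For (b), put $\xi_i=m_i+Q_i$. By monotonicity and Lemma 4, we may take $Q=\sum p_i(Q_i+8\xi_i^2+8\xi_i^4)$. Jensen's inequality for the weights $p_i$ then gives the moment bounds.

Write $z=z^1+z^2$, where $z^1$ keeps the entries with $\pi_t\ge\rho_u$ and $z^2$ keeps the rest. Add $z^1$ to $x^1$ and $z^2$ to $x^2$. Consider one inner smax, belonging to a column of $\Psi_1$ or a row of $\Psi_2$. Let $p$ be its gradient, $I$ its set of kept entries, and $\tau=\sum_Ip_i^{3/2}\le1$. We claim that its increment is $(m,\tau)$-controlled with $m=\sum_Ip_iz_i$.

By Lemma 4 we may take $Q=8\sum_Ip_i^{3/2}(z_i^2+z_i^4)$. Since $|z_{ut}|\le\alpha|g_u|$, Minkowski's inequality gives $\mathbb EQ^j\le C_j(\alpha^2\tau)^j\le C_j\alpha^2\tau$. For $m$ there are two cases.

- In column $t$, we have $|m|\le\alpha|\sum_{u\in I}p_u\sigma_{vut}\eta_{ut}g_u|$. Given $\eta$, this sum is a complex Gaussian of variance $2\sum_Ip_u^2\le2\tau$. Thus $\mathbb Em^{2j}\le C_j\alpha^2\tau$.
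- In row $u$, we have $|m|\le\alpha|g_u||F|$, where $F=\sum_{t\in I}p_t\sigma_{vut}\eta_{ut}\chi_t^v$. Here $|F|\le1$. Since $\chi^v$ is uniform given $\eta$, we also have $\mathbb E|F|^2=\sum_Ip_t^2\le\tau^{4/3}$. Hölder's inequality gives
$$\mathbb Em^{2j}\le\alpha^2\,\mathbb E\big[|g_u|^{2j}|F|^{3/2}\big]\le\alpha^2\big(\mathbb E|g_u|^{8j}\big)^{1/4}\big(\mathbb E|F|^2\big)^{3/4}\le C_j\alpha^2\tau.$$

This proves the claim. Apply (b) to the outer smax in $\Psi_1$ and in $\Psi_2$, and then apply (a). The resulting parameter $\tau$ is exactly the sum in (4). The new splitting gives an upper bound on $\Psi(y_v+z)$, so the increment of $\Psi(y_v)$ is $(\langle P,z\rangle,\nu(P))$-controlled.

*Step 4: conclusion.* Let $\lambda$ be the gradient of the smax over heads. Rule (b) and (5) bound the expected increment of $\Phi$ by
$$\big(-\alpha\beta/2+C\alpha^2\big)\sum_v\lambda_v\,\nu(P^v).$$
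Take $\alpha$ to be a small constant multiple of $\beta$. By (4), this is at most $-c/(\kappa\sqrt n)$, so some outcome lowers $\Phi$ by that much. ∎

### A.3 The Lower Bound

**Lemma 5.** *There is an absolute constant $C_0$ with the following property. For every lattice $L\subset\mathbb R^m$, of any rank, and every $s>0$, some sublattice $M$ satisfies*
$$\#\{x\in L:\|x\|\le s\sqrt m\}\le C_0^m\,s^{\operatorname{rk}M}/\det M.$$

*Proof.* Take the filtration of Section 3, with successive quotients of ranks $n_i$, and let $n=\operatorname{rk}L$. Let $M$ be the last $L_i$ with $\alpha_i\le s$, or $\{0\}$ if there is none. Scale the Voronoi cell of the $i$-th quotient by $\min(1,s/\alpha_i)$, and let $E$ be the orthogonal sum of these cells.

The translates of $E$ by $L$ have disjoint interiors: for $x\in L_i\setminus L_{i-1}$, project onto the span of the $i$-th quotient. The volume of $E$ is $\prod_i\min(\alpha_i,s)^{n_i}=s^{n-\operatorname{rk}M}\det M$. By the covering radius bound, $E$ lies in the ball of radius $Cs\sqrt m$. Hence its translates by the points being counted lie in an $n$-dimensional ball of radius $(1+C)s\sqrt m$. That ball has volume at most $((1+C)s)^ne^{\pi m}$, because $\int e^{-\pi\|x\|^2}dx=1$. Comparing volumes proves the lemma. ∎

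Fix a power of two $s$ with $\sqrt s>eC_0$. It is an absolute constant.

**Lemma 6.** *Let $A\subset\mathbb R$ be finite and nonempty, and put $q=\delta(A)$. There are a lattice $\Lambda$ of rank at most $10q$ with $\det\Lambda\ge e^{-Cq}$, vectors $y_t\in\Lambda$ for $t\in A$, and a linear map $H:\operatorname{span}\Lambda\to\mathbb R^2$, such that the $y_t$ span $\operatorname{span}\Lambda$ and*
$$\|y_t\|\le s,\qquad Hy_t=\hat t\qquad(t\in A).$$

*Proof.* Define $Hx=\sum_tx_t\hat t$ on $\mathbb R^A$. For $D\subset A$, let $K_D=\{x\in\mathbb Q^D:Hx=0\}$. For rational subspaces $U$, put
$$f(U)=\log\det(U\cap\mathbb Z^A)-\dim U\cdot\log s,\qquad F(D)=\min_{U\subset K_D}f(U).$$
The minimum exists because squared determinants are positive integers. The determinant inequality of Section 3 gives
$$f(U+U')+f(U\cap U')\le f(U)+f(U').\tag{6}$$

*Step 1: if $m=|D|\ge10q$, then $F(D)<-m$.* Label the elements of $D$ by distinct powers of two. For each subset sum $\sum_{t\in E}\hat t$, select the subset $E$ of least total label that attains it.

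The selected family shatters only dissociated sets. Otherwise a shattered set $B$ contains disjoint subsets $E_1\ne E_2$ with the same sum, where $E_2$ has the smaller label. Some selected $E$ meets $B$ in exactly $E_1$, and replacing $E_1$ by $E_2$ contradicts its selection. By the Sauer–Shelah lemma, there are therefore at most $(em/q)^q\le2^{m/2}$ subset sums.

Expanding coefficients in binary shows that $H$ takes at most $s^{m/2}$ values on $\{0,\dots,s-1\}^D$. Some value is thus taken at least $s^{m/2}$ times. Subtracting one of its preimages from the others gives at least $s^{m/2}$ points of $K_D\cap\mathbb Z^D$, counting zero, of norm at most $s\sqrt m$. Lemma 5 yields a sublattice $M$ with $s^{\operatorname{rk}M}/\det M\ge(\sqrt s/C_0)^m>e^m$. Its rational span has $f<-m$.

*Step 2: a small set that explains the other timestamps.* Choose $D\subset A$ maximizing $|D|+F(D)$. A singleton has value $1$, so Step 1 gives $1\le|D|<10q$.

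For $a\in A\setminus D$, let $U_a$ attain $F(D\cup\{a\})$. By maximality, $f(U_a)\le F(D)-1$, so $U_a\not\subset\mathbb Q^D$. Thus $U_a'=U_a\cap\mathbb Q^D$ has codimension one in $U_a$. Choose a vector $j_ae_a-x_a\in U_a\cap\mathbb Z^A$ with $x_a\in\mathbb Z^D$ and with $j_a\ge1$ least possible. Its distance $h_a$ from the real span of $U_a'$ satisfies
$$h_a^2=j_a^2+\operatorname{dist}(x_a,U_a')^2\ge1,\qquad f(U_a)=f(U_a')+\log h_a-\log s.$$
Since $f(U_a)\le F(D)\le f(U_a')$, we obtain
$$h_a\le s,\qquad f(U_a')\le F(D)+\log s.\tag{7}$$

*Step 3: the lattice.* Let $U=\sum_aU_a'\subset K_D$. It is the sum of at most $|D|$ of these subspaces. Every subspace of $K_D$ has $f\ge F(D)$. So by (6) and (7), adding one $U_a'$ to a subspace of $K_D$ raises $f$ by at most $\log s$. Starting from $f(\{0\})=0$, we get $f(U)\le|D|\log s$, and hence $\det(U\cap\mathbb Z^D)\le s^{2|D|}$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^D$ onto $U^\perp$. The lattice $\Pi\mathbb Z^D$ has determinant $1/\det(U\cap\mathbb Z^D)$. Put
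$$\Lambda=\frac1{s!}\,\Pi\mathbb Z^D,\qquad y_t=\Pi e_t\quad(t\in D),\qquad y_a=\Pi x_a/j_a\quad(a\in A\setminus D).$$
Then $\det\Lambda\ge(s!\,s^2)^{-10q}$, and the $y_t$ with $t\in D$ span $U^\perp$ and have norm at most $1$. By (7), $j_a\le s$ and $\|\Pi x_a\|\le s$, so $y_a\in\Lambda$ and $\|y_a\|\le s$. Finally, $H$ vanishes on $U$, so $Hy_t=\hat t$ for all $t\in A$. ∎

**Lemma 7.** *Let $\Lambda\subset\mathbb R^p$ be a lattice whose set $Y$ of points of norm at most $\rho$ spans $\mathbb R^p$. Let $f_1,\dots,f_N$ be real-valued linear combinations of the functions $\theta\mapsto e^{i\langle\theta,y\rangle}$, $y\in Y$. Then the number of sign vectors in $\{\pm1\}^N$ attained by $(f_1,\dots,f_N)$ is at most*
$$\binom{N+p}p\frac{(\pi\rho^2)^p}{(\det\Lambda)^2}.$$

*Proof.* Work on the compact torus $\mathbb R^p/2\pi\Lambda^*$, where $\Lambda^*$ is the dual lattice. For another real function $h$ of the same form, consider $\Theta=h+\sum_i\log|f_i|$ on the open set where no $f_i$ vanishes. At every point, the gradients of the possible functions $h$ span $\mathbb R^p$. By Sard's theorem we can therefore choose $h$ so that all critical points of $\Theta$ are nondegenerate.

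On the open set where a given sign vector is attained, $\Theta$ has a maximum, since it tends to $-\infty$ at the boundary. So it suffices to count critical points. Each gives a solution of
$$\partial_jh+\sum_i\lambda_i\,\partial_jf_i=0\quad(1\le j\le p),\qquad\lambda_if_i-1=0\quad(1\le i\le N).$$
This solution is nonsingular: the Schur complement of the block $\operatorname{diag}(f_i)$ in the Jacobian is the Hessian of $\Theta$. Hence it is isolated among the complex solutions.

For a basis $b_1,\dots,b_p$ of $\Lambda$, the equations are Laurent polynomials in the variables $e^{i\langle\theta,b_j\rangle}$ and $\lambda_i$. Their exponents lie in $Q\times\Delta_N$, where $Q=\operatorname{conv}Y$ and $\Delta_N$ is the standard simplex. By Bernstein–Kushnirenko, the number of critical points is at most
$$\frac{(N+p)!}{N!}\cdot\frac{\operatorname{vol}Q}{\det\Lambda}.$$

Every point $x$ of the Voronoi cell of $\Lambda$ satisfies $\langle x,y\rangle\le\|y\|^2/2\le\rho^2/2$ for $y\in Y$. Thus $\operatorname{vol}Q^\circ\ge(2/\rho^2)^p\det\Lambda$. Blaschke–Santaló now gives $p!\operatorname{vol}Q\le(\pi\rho^2)^p/\det\Lambda$, which completes the proof. ∎

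**Theorem 3.** *If $V\ge2$ and every world can be ranked, then $k\gtrsim V^2R|A|/(V\delta(A)+R)$ for all $A\subset\mathcal T$ with $|A|\ge2$.*

*Proof.* Form $\lfloor V/2\rfloor$ disjoint pairs of entities and $\lfloor|A|/2\rfloor$ disjoint pairs of timestamps in $A$. For each head $v$, relation $r$, and such pairs $(u,u')$ and $(t,t')$, consider
$$\phi(v,r,u,t)-\phi(v,r,u',t)-\phi(v,r,u,t')+\phi(v,r,u',t').\tag{8}$$
There are $N\ge V^2R|A|/9$ such expressions, and they involve disjoint sets of tuples. Declaring the first and last tuples true and the other two false forces (8) to be positive. The opposite declaration forces it to be negative. So all $2^N$ sign vectors occur. Static coordinates cancel in (8), and in particular $k\ge1$.

Each expression is a homogeneous cubic in the $2(V+R)k$ amplitudes and relation entries of the temporal coordinates. Rescale all of these into $[-1,1]$, which preserves signs, and write each as the cosine of a new variable.

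Apply Lemma 6 to $A$. On $A$, each of the $2Vk$ phases has the form $wt+b=\langle(w,b),Hy_t\rangle=\langle\theta,y_t\rangle$, with $\theta\in\operatorname{span}\Lambda$ independent of $t$. Letting these vectors $\theta$ vary freely can only add sign vectors. The expressions (8) are now trigonometric polynomials whose frequencies have norm at most $2s+3$ and lie in
$$\Lambda^{2Vk}\oplus\mathbb Z^{2(V+R)k}.$$
This lattice is spanned by vectors of norm at most $s$. With $J=k(V\delta(A)+R)$, its rank $p$ is at most $22J$ and its determinant is at least $e^{-CJ}$. Lemma 7 and the inequality $\binom{N+p}p\le(3/2)^N3^p$ give
$$2^N\le(3/2)^Ne^{CJ}.$$
Hence $N\lesssim J$, as required. ∎

**Theorem 1.** *If $T\ge2$ and $V\ge\max(R,T)$, then $d^*(\mathcal T)\asymp\kappa VR$.*

*Proof.* Theorem 2 gives the upper bound. Singletons have ratio $1$, so the maximum defining $\kappa$ is attained by a set $A$ with $|A|\ge2$. Representing a world implies ranking it, $d\ge k$, and $V\delta(A)+R\le2V\delta(A)$. Theorem 3 gives the lower bound. ∎

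### A.4 The Propositions

*Proof of Proposition 1.* Put $S=S(\mathcal T)$. The definition of $S$ says that $\max_{\chi\in\overline G}\operatorname{Re}\sum a_t\chi_t\ge\sum|a_t|/S$ for all $a$. By separation, the convex hull of $\overline G$ contains every vector whose entries have modulus at most $1/S$.

Proceed as in Theorem 2, one relation at a time, using terms (3) with $g_u=1$ and $\chi^v\in\overline G$. For each $(v,t)$, track $\Psi_{vt}=\operatorname{smax}_uy_{vut}$, and let $p$ be its current gradient. Draw the $\eta_u$ independently and uniformly from $G$, and set $Z_{vt}=\sum_up_u\sigma_{vut}\eta_{ut}$. Then $\mathbb E|Z_{vt}|^2=\|p\|^2$ and $\mathbb E|Z_{vt}|^4\le3\|p\|^4$, so Hölder's inequality gives $\mathbb E|Z_{vt}|\ge\|p\|/\sqrt3$.

Given $\eta$, draw $\chi^v\in\overline G$ with $\mathbb E\chi_t^v=\overline{Z_{vt}}/(S|Z_{vt}|)$ for all $t$, reading $0/0$ as $0$. By Lemma 4 and $\sum p_u^{3/2}\le\|p\|$, the increment of $\Psi_{vt}$ is at most
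$$\xi=-\alpha\operatorname{Re}(Z_{vt}\chi_t^v)+16\alpha^2\|p\|.$$
Take $\alpha$ to be a small constant multiple of $1/S$. Then $|\xi|\le1$, and since $\|p\|\ge V^{-1/2}$,
$$\mathbb Ee^\xi\le1+\mathbb E\xi+\mathbb E\xi^2\le1-\frac{\alpha\|p\|}{\sqrt3S}+C\alpha^2\|p\|\le1-\frac c{S^2\sqrt V}.$$
After $n$ steps, $\mathbb E\sum_{v,t}e^{\Psi_{vt}}\le VT\exp\big(2\sqrt V-cn/(S^2\sqrt V)\big)$. This is below $1$ for some $n\lesssim S^2(V+\sqrt V\log T)$. Some outcome then has $\max y<0$, which proves the bound.

The bound shows that statement 1 implies statement 2. Statement 2 implies statement 3 because $T\ge\log^2T$. By Theorem 1, statement 3 bounds $\kappa$ on the finite subsets of $\mathcal S$, and Pisier's theorem gives statement 1. ∎

*Proof of Proposition 2.* By Theorem 1, it suffices to estimate $\kappa$. The doubling clock is dissociated, so it has $\kappa=1$. For the other rows, note that a dissociated set of $q$ integers in $[0,M]$ satisfies $2^q\le(q+1)(qM+1)$. Hence
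$$\delta(A)\lesssim\log M\quad\text{for }A\subset\mathbb Z\cap[0,M],\ M\ge2.\tag{9}$$

*Powers.* Put $Y=T^{1/m}$. Write $j=i^mn$, where $n$ is divisible by no $m$-th power greater than $1$, and group the timestamps $i^an^{a/m}$ by $n$. Each class has at most $Y$ elements, and the numbers $n^{a/m}$ are linearly independent over $\mathbb Q$ [5].

If $A$ meets a class in $x$ elements, a maximal subset of them with distinct subset sums has size at least $\log_3(x+1)\ge x\log_3(Y+1)/Y$. By linear independence, the union of these subsets over all classes is dissociated. So $\kappa\le Y/\log_3(Y+1)$. Applying (9) to the class $n=1$ gives the matching lower bound.

*Jitter.* After scaling by $2^p$, (9) gives $\delta(\mathcal T)\lesssim p+\log T$. Thus $\kappa\gtrsim1+T/(p+\log T)$ for every choice of the $U_j$. If $p<8\log_2T$, then (1) gives the matching upper bound.

Otherwise, let $1\le q\le p/4$. If a set of $2q$ timestamps has $\delta\le q$, then some $q$ of them are $\{0,\pm1\}$-combinations of the other $q$. The probability that such a set exists is at most
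$$T^{2q}(3^q2^{-p})^q\le T^{2q}2^{-pq/2}\le T^{-2q}.$$
Summing over $q$, with probability at least $1-2/T^2$ there is no such set for any of these $q$. In that event $\delta(A)\gtrsim\min(|A|,p)$ for all $A$, so $\kappa\lesssim1+T/p$. ∎

*Proof of Proposition 3.* Use the $N\ge V^2RT/9$ expressions (8) with $A=\mathcal T$. For each of the $2Vk$ temporal features, the set $\{t\in\mathcal T:wt+b>0\}$ has at most $2T$ possible values. Once these sets are fixed, the expressions are homogeneous polynomials of degree five in $p=6Vk+2Rk\le8Vk$ parameters. Rescale the parameters, write them as cosines, and apply Lemma 7 with $\Lambda=\mathbb Z^p$ and $\rho=5$. This gives
$$2^N\le(2T)^{2Vk}(3/2)^N(75\pi)^p,$$
so $N\lesssim Vk\log T$. ∎

*Proof of Proposition 4.* Every entity coordinate is a sum of functions of one field. A score multiplies only two such coordinates at a time. So $\phi(v,r,u,\cdot)\in\mathcal P$, whatever the activation. If $\mathcal P\ne\mathbb R^{\mathcal T}$, take a nonzero $h$ orthogonal to $\mathcal P$. No member of $\mathcal P$ has the same strict signs as $h$ on the support of $h$, so the model is not fully expressive.

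Conversely, sinusoids span all functions on a finite set of reals. So $\mathcal P$ is spanned by products of two sinusoids, each in one field. One coordinate can add any multiple of such a product to the score of a single triple $(v,r,u)$: use $\overrightarrow z_v$, $\overrightarrow z_r$ and $\overleftarrow z_u$, and set this coordinate of every other vector to zero. Hence $\mathcal P=\mathbb R^{\mathcal T}$ implies full expressiveness.

Given eight dates as in the statement, index them by $\{0,1\}^3$. Let $h=(-1)^{i_1+i_2+i_3}$ on these dates and $h=0$ elsewhere. Then $h\perp\mathcal P$. Consider a world in which, for some $(v,r)$ and two tails $u\ne u'$, the tail $u$ is true exactly where $h=1$ and $u'$ exactly where $h=-1$. Ranking it would give $\phi(v,r,u,\cdot)-\phi(v,r,u',\cdot)\in\mathcal P$ a positive inner product with $h$, which is impossible.

For the claim about ICEWS05-15, counting pairs of fields gives $\dim\mathcal P\le11\cdot12+11\cdot31+366=839$. A subspace of $\mathbb R^{4017}$ of at most this dimension meets at most $2\sum_{i\le838}\binom{4016}i$ open orthants [9]. The binary entropy of $838/4016$ is below $0.74$, so these are fewer than a $2^{-1000}$ fraction of all orthants. ∎
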